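# The Score Norm Bias of Denoising Score Matching Follows from Linearity in the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu [1] showed that denoising score matching, when used to optimize the condition of a diffusion model, is equivalent to explicit score matching minus a score norm term. In this note, we prove this from one observation: once the score norm is subtracted, the integrand of explicit score matching is linear in the density, so it commutes with averaging over the clean data. The proof needs no posterior distribution, Tweedie formula, orthogonal projection or integration by parts. It covers every data distribution and every measurable network, and it gives the exact additive constant. The result for optimizing the data distribution is a special case.

## 1 Introduction

A diffusion model perturbs a sample $x\in\mathbb R^d$ into $x_t=x+\sigma_t\epsilon$, where $\sigma_t>0$ and $\epsilon\sim\mathcal N(0,I_d)$ is independent noise. Given a condition $c$, the sample is drawn from $p(x|c)$. The noisy sample therefore has densities

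$$q(x_t|x,c)=q(x_t|x)=\mathcal N(x_t;x,\sigma_t^2I_d),\qquad q(x_t|c)=\mathbb E_{p(x|c)}[q(x_t|x)].$$

Sampling requires the score $\nabla\log q(x_t|c)$. Here and below, $\nabla$ acts on $x_t$.

Explicit score matching (ESM) fits a network $s_\theta$ to this score, while denoising score matching (DSM) fits it to the known Gaussian score:

$$\mathcal L_{ESM}(\theta,c)=\mathbb E_{q(x_t|c)}\Big[\tfrac12\|s_\theta(x_t,t,c)-\nabla\log q(x_t|c)\|^2\Big],$$

$$\mathcal L_{DSM}(\theta,c)=\mathbb E_{q(x_t|x)p(x|c)}\Big[\tfrac12\|s_\theta(x_t,t,c)-\nabla\log q(x_t|x)\|^2\Big].$$

We write $\mathcal L\smallsmile\mathcal L'$ when two objectives differ by a finite constant that does not depend on the optimized variables. The classical result concerns the network parameters alone.

**Theorem 1** (Vincent [2]). *For fixed $c$, we have $\mathcal L_{DSM}\smallsmile\mathcal L_{ESM}$ as functions of $\theta$.*

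Applications also train the inputs of the network. MAR [3] learns the condition $c$ through $\mathcal L_{DSM}$, and DreamFusion [4] starts from this loss to fit the data distribution to a frozen network. Xu [1] showed that optimizing either input introduces an extra term that rewards a high score norm.

In this note, we give a simpler proof of Xu's result. The proof does not use Theorem 1, which it recovers when $c$ is held fixed.

## 2 The Bias from Optimizing the Condition Follows from Linearity

In the notation of [1], the two score norms are

$$C_2(c)=\mathbb E_{q(x_t|c)}\Big[\tfrac12\|\nabla\log q(x_t|c)\|^2\Big],\qquad C_3=\mathbb E_{q(x_t|x)p(x|c)}\Big[\tfrac12\|\nabla\log q(x_t|x)\|^2\Big].$$

We pair each loss with its own score norm. For a vector field $s$ and a positive differentiable function $f$, expanding the square gives

$$f\,\|s-\nabla\log f\|^2-f\,\|\nabla\log f\|^2=\|s\|^2f-2s^T\nabla f. \tag{1}$$

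The right side is linear in $f$. Its value at a mixture of Gaussians is therefore the average of its values at the components. After halving and integrating, the former is $\mathcal L_{ESM}-C_2$ and the latter is $\mathcal L_{DSM}-C_3$. This is the whole argument, and Appendix A writes it out with the convergence checks.

**Theorem 2** (Xu [1], with the constant made explicit). *Let $p(\cdot|c)$ be any probability distribution on $\mathbb R^d$, and let $s_\theta(\cdot,t,c):\mathbb R^d\to\mathbb R^d$ be measurable. Then $C_2(c)$ is finite and*

$$\mathcal L_{DSM}(\theta,c)=\mathcal L_{ESM}(\theta,c)-C_2(c)+\frac{d}{2\sigma_t^2}, \tag{2}$$

*where both sides may be $+\infty$. In particular, $\mathcal L_{DSM}\smallsmile\mathcal L_{ESM}-C_2$ as functions of $(\theta,c)$.*

The direction of the bias can be read from Eq. (2). Suppose $(\theta_D,c_D)$ minimizes $\mathcal L_{DSM}$ and $(\theta_E,c_E)$ minimizes $\mathcal L_{ESM}$ over the same set, with finite losses. Then

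$$C_2(c_D)-C_2(c_E)\ \ge\ \mathcal L_{ESM}(\theta_D,c_D)-\mathcal L_{ESM}(\theta_E,c_E)\ \ge\ 0.$$

## 3 The Bias from Optimizing the Data Distribution Also Follows from Linearity

The constant in Eq. (2) is the same for every data distribution. Taking $p(x|c)=p(x)$ and a network that ignores $c$ therefore gives the second result of [1].

**Corollary 1** (Xu [1]). *Freeze a measurable network $s_\theta(x_t,t)$, and let $q(x_t)=\mathbb E_{p(x)}[q(x_t|x)]$. As functions of $p$,*

$$\mathcal L_{DSM}(p)\smallsmile\mathcal L_{ESM}(p)-\mathbb E_{q(x_t)}\Big[\tfrac12\|\nabla\log q(x_t)\|^2\Big].$$

## 4 Discussion: Earlier Proofs and the Steps That Drop Out

The relation between the two losses goes back to Vincent [2]. Vahdat et al. [5] pointed out that its "constant" cannot be discarded when the data distribution is trained, and Mittal et al. [6] used this term to explain the learning of a condition. Our contribution is only the proof, which we compare with the three routes we know.

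**Transforming the Cross Term**: Vincent [2] and Xu [1] split each loss into three integrals. They convert one cross term into the other by two log-derivative substitutions and an exchange of signed integrals, and then reassemble the losses. Our proof uses the same elementary facts, but expands one square, for a generic density, before any integration. There is then no cross integral to transform or to prove finite.

Xu attributes the constancy of $C_3$ to the Markov chain $x_t$–$x$–$c$. That property removes $c$ from the integrand but not from the measure $p(x|c)$, so we evaluate $C_3$ instead.

**Orthogonal Projection**: The shortest earlier proof we know introduces the posterior of $x$ given $x_t$. Differentiation under the expectation and Bayes' rule show that the marginal score is the posterior mean of the Gaussian score. This is the denoising score identity, equivalent to Tweedie's formula [7]. Orthogonality then writes $\mathcal L_{DSM}$ as $\mathcal L_{ESM}$ plus a posterior variance; see [8, 9] for recent versions. A second use of the same decomposition identifies that variance with $C_3-C_2$.

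This route already contains both of our ingredients, namely differentiating under the expectation and expanding a square. Eq. (1) removes the posterior, Bayes' rule, the score identity and the variance decomposition, because $C_2$ and $C_3$ appear directly.

**Integration by Parts**: The closest work in spirit is Huang et al. [10]. They record that both $\mathcal L_{ESM}-C_2$ and $\mathcal L_{DSM}-C_3$ equal Hyvärinen's implicit loss $\mathbb E[\frac12\|s\|^2+\nabla\cdot s]$ [11], which is linear in the density. Passing through that loss requires a differentiable network and vanishing boundary terms. Eq. (1) shows that the linearity is present pointwise, before integrating by parts, so that step and its hypotheses can be omitted.

**Origin of the Linearity**: Eq. (1) itself is standard algebra. It underlies the view of score matching as a proper scoring rule [12], and averaging it is an instance of the relation between Jensen gaps and Bregman divergences [13]. We use no result from these works. We have not seen Theorem 2 proved in the form below, although so short an argument may be folklore.

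## A Proof of the Main Theorem

**Theorem 2.** *For every probability distribution $p(\cdot|c)$ and every measurable $s_\theta(\cdot,t,c)$, the term $C_2(c)$ is finite and*

$$\mathcal L_{DSM}(\theta,c)=\mathcal L_{ESM}(\theta,c)-C_2(c)+\frac{d}{2\sigma_t^2}.$$

*Proof.* Write $s=s_\theta(\cdot,t,c)$, $q_x=q(\cdot|x)$ and $q=q(\cdot|c)=\mathbb E_x[q_x]$, where $x\sim p(\cdot|c)$. The Gaussian density has a bounded gradient, so $\nabla q=\mathbb E_x[\nabla q_x]$ by dominated convergence. Since

$$f\,\|s-\nabla\log f\|^2-f\,\|\nabla\log f\|^2=\|s\|^2f-2s^T\nabla f$$

is linear in $(f,\nabla f)$, at every point $x_t$ we have

$$q\,\|s-\nabla\log q\|^2-q\,\|\nabla\log q\|^2=\mathbb E_x\Big[q_x\|s-\nabla\log q_x\|^2-q_x\|\nabla\log q_x\|^2\Big]. \tag{3}$$

Halving and integrating over $x_t$ gives

$$\mathcal L_{ESM}-C_2=\mathcal L_{DSM}-C_3.$$

This is the claim, because $C_3=\frac12\mathbb E\|\epsilon/\sigma_t\|^2=d/(2\sigma_t^2)$.

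To justify the integration, first move each subtracted term in Eq. (3) to the other side. Both are finite at every point, the one on the right because $q_x\|\nabla\log q_x\|^2$ is bounded uniformly in $x$. All terms are now nonnegative, so Tonelli's theorem gives $\mathcal L_{ESM}+C_3=\mathcal L_{DSM}+C_2$ in $[0,\infty]$ for every measurable $s$. The choice $s=\nabla\log q$ shows that $C_2\le C_3<\infty$. Neither $C_2$ nor $C_3$ depends on $s$, so both can be subtracted again for any $s$. $\square$
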